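\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Haar}{\mathrm{Haar}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bw}{\mathbf{w}}

\title{Regular Simplicial Search with Noisy Function Values:\\ Near--Minimax Complexity in Dimension and Accuracy\\ on Smooth Strongly Convex Functions}
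\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regular simplex method of Spendley, Hext and Himsworth was designed for noisy experiments, but the available complexity bounds assume exact function values. We analyze the method that always reflects the vertex with the worst stored observation, measures the simplex again after every $n+1$ reflections, and follows a preset schedule of shrinking and replication. The noise is additive, i.i.d.\ and centered, with variance $\sigma^2$, a bounded density and a finite fourth moment. On smooth strongly convex functions, for a fixed condition number and confidence level and for $\varepsilon$ below an inverse polynomial threshold, the method finds an $\varepsilon$--optimal point with $\mathcal{O}(n^2\log n\cdot\sigma^2/\varepsilon^2)$ evaluations. This is within a factor $\log n$ of the lower bound for all zeroth--order algorithms, although the method is deterministic and moves only according to ranks. One random rotation per shrinking step removes the logarithm. On smooth nonconvex functions bounded below, an $\varepsilon$--stationary point is reached, for small $\varepsilon$, after $\mathcal{O}(n^3\sigma^2/\varepsilon^6)$ evaluations in expectation. The proofs rest on an exact description of the noisy reflection process, and on the fact that noise randomizes the orientation of the simplex.
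\end{abstract}

\section{Introduction}\label{sec:intro}

In derivative--free optimization (DFO), function values often come from an experiment or a stochastic simulation. A query at $\bx\in\R^n$ then returns $f(\bx)$ plus a random error of variance $\sigma^2$, and the cost of a method is its total number of queries.

\textbf{Gradient estimation methods} take differences of observations along random directions. Their complexity on smooth strongly convex functions is well understood. For a fixed condition number, order $n^2\sigma^2/\varepsilon^2$ evaluations suffice to find an $\varepsilon$--optimal point~\cite{APT20,ACPT24}, and under Gaussian noise no algorithm can do better~\cite{Sha13}.

\textbf{Simplex--type methods} rank the observations at $n+1$ points and replace the worst point. The first such method, due to Spendley, Hext and Himsworth~\cite{Spe62}, was meant for tuning industrial processes in the presence of experimental error. It keeps the simplex regular, reflects the worst vertex, and repeats observations that have been kept for too long. Cao, Wen and Yuan~\cite{Cao23} bounded the complexity of the reflection rule. Cao, Hu and Wang~\cite{CHW25} added shrinking steps and proved an $\mathcal{O}(n^3/\varepsilon^2)$ nonconvex bound for the resulting regular simplicial search method. Both analyses require exact function values.

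This leaves open whether the simplex is an efficient use of observations in the setting for which it was invented. We show that it is. Under the noise model of Assumption~\ref{as:noise}, our contributions are the following.

\begin{itemize}
\item For $L$--smooth and $\mu$--strongly convex $f$, with $L/\mu$ and the confidence level fixed and $\varepsilon$ sufficiently small, the method needs $\mathcal{O}(n^2\log n\cdot\sigma^2/\varepsilon^2)$ evaluations from every initial orientation. It uses reflections and shrinking steps only, and draws no random numbers. With a random rotation at the start and after each shrinking step, the bound is the minimax rate $\mathcal{O}(n^2\sigma^2/\varepsilon^2)$. In both cases the average gap over all evaluated points is also at most $\varepsilon$ (Theorem~\ref{thm:sc}).
\item For $L$--smooth $f$ bounded below and small $\varepsilon$, the expected number of evaluations before an $\varepsilon$--stationary centroid is $\mathcal{O}(n^3\sigma^2/\varepsilon^6)$ (Theorem~\ref{thm:nc}).
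\item For Gaussian noise we give the exact law of the reflection process, including the bias of the stored observations (Lemma~\ref{lem:law}). On an affine function with a weak slope, the rate of advance is then of order $1/\sigma$ (Corollary~\ref{cor:advance}), as reported empirically in~\cite{Spe62}.
\end{itemize}

The schedule depends on $L$, $\mu$, $\sigma$, $\varepsilon$ and the confidence level. Our optimality claims concern $n$, $\sigma$ and $\varepsilon$ only; gradient estimation methods have a better dependence on $L/\mu$.

Section~\ref{sec:prelim} explains the approach and collects preliminaries, and Section~\ref{sec:alg} states the algorithm. Sections~\ref{sec:nc} and~\ref{sec:sc} treat nonconvex and strongly convex functions. Section~\ref{sec:concl} lists open questions. The appendix proves a mixing estimate.

\subsection{Related Work}

Barton and Ivey~\cite{BI96} studied the premature termination of the Nelder--Mead method under noise and proposed remedies. Anderson and Ferris~\cite{AF01} and Chang~\cite{Cha12} proved asymptotic convergence of modified methods with increasing sample sizes. We know of no earlier bound on the number of noisy evaluations needed by a method that reflects the worst vertex.

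More is known for directional direct search; see~\cite{Dza22} and the survey~\cite{DRRZ}. On smooth strongly convex functions, Achddou, Capp\'e and Garivier~\cite{ACG} obtained a cumulative regret of order $M^{2/3}$, up to logarithms, after $M$ evaluations, and they allow linear constraints. Without constraints and at a fixed confidence level, Theorem~\ref{thm:sc} gives order $M^{1/2}$. Randomized comparison--based methods with error of order $M^{-1/2}$, up to logarithms, appear in~\cite{JNR12,Kum17}.

Several of our tools come from elsewhere. Conditioning on a running extreme value is the mechanism behind nested sampling~\cite{Ski06}. The Poincar\'e inequality on the sphere is used to analyze gradient estimators in~\cite{ACPT24}. Our mixing estimate combines iterated commutators, as in the Solovay--Kitaev theorem~\cite{DN06}, with comparison of Dirichlet forms~\cite{DSC93}. See~\cite{Var13} for general results of this kind on compact groups; here we need polynomial dependence on $n$.

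\subsection{Notation}

Let $N=n+1$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We have not tried to optimize them. We use the following notation:
\begin{itemize}
\item $\Theta=\{\bx_1,\dots,\bx_N\}$: a regular simplex with centroid $\bc$, radius $\delta$ and offsets $\bv_i=\bx_i-\bc$. Vertices keep their labels when they move.
\item $W\in O(n)$: the \emph{orientation} of $\Theta$, defined by $\bv_i=\delta W\bu_i$, where $\bu_1,\dots,\bu_N$ are the offsets of a fixed regular simplex of radius one.
\item $R_i=I-2\bu_i\bu_i^\top$, and $\Haar$: the uniform probability measure on $O(n)$.
\item $\varphi$ and $\Phi$: the standard normal density and distribution function, and $h=\varphi/\Phi$.
\item $H(u)=\min\{u^2,|u|\}$, which is $2$--Lipschitz.
\item $\KL$: the Kullback--Leibler divergence, and $\|\cdot\|_F$: the Frobenius norm.
\end{itemize}
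A \emph{reading} at $\bx$ is the mean of $m$ evaluations at $\bx$. Its standard deviation is $s=\sigma/\sqrt m$.

\section{Intuition and Preliminaries}\label{sec:prelim}

\subsection{Intuition}

In our strongly convex schedule, the true values at two typical vertices differ by at most about $s/\sqrt n$. Individual rankings are then nearly random, and we cannot reduce to the noise--free analysis. Two questions arise.

The first is how to describe the stored readings. They have survived earlier selections, so they are biased downwards. We group the reflections into runs, each starting when the worst reading reaches a new low. At these moments the stored readings are conditionally independent with explicit truncated laws, and a monotonicity argument gives a downhill drift.

The second is how to control the interpolation error. The bound on the error of the simplex gradient is $\sqrt nL\delta/2$~\cite{Cao23}, and this $\sqrt n$ leads to a complexity of order $n^3$. However, only exponentially few orientations have a large error. If the readings were pure noise, the orientation would perform a random walk on $O(n)$ and would avoid them. The actual readings differ from pure noise by a divergence of order $n$ for each halving of the optimality gap. With suitable constants, this is too little to steer the simplex into so small a set.

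\subsection{Assumptions and Standard Facts}

The next two assumptions are in force throughout.

\begin{assumption}\label{as:smooth}
The gradient of $f$ is $L$--Lipschitz on $\R^n$, and $f^\star=\inf f$ is finite. We write $\Delta=f(\bc_0)-f^\star$, where $\bc_0$ is the starting point.
\end{assumption}

\begin{assumption}\label{as:noise}
The errors of the evaluations are additive and i.i.d., with mean zero, variance $\sigma^2>0$, a bounded density and a finite fourth moment.
\end{assumption}

A reading at $\bx$ equals $f(\bx)+s\xi$, where $\xi$ has mean zero and variance one. Let $D_m$ be the divergence of the law of $\xi$ from $\mathcal N(0,1)$. By the rate in the entropic central limit theorem~\cite{BCG13}, there is a constant $B$, depending only on the error distribution, such that
\begin{equation}\label{eq:clt}
D_m\le B/m\qquad(m\ge1).
\end{equation}
For Gaussian errors, $B=0$. Expanding the Gaussian log--density shows that the divergence of the law of $a+\xi$ from $\mathcal N(a',1)$ is
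\begin{equation}\label{eq:kl}
D_m+(a-a')^2/2 .
\end{equation}
By the chain rule, these terms add up in expectation over adaptively chosen readings. For laws $\PP,\PP'$, a bounded random variable $X$ and an event $E$, we use the entropy inequalities
\begin{equation}\label{eq:dv}
\E X\le\KL(\PP\|\PP')+\log\E'e^X,\qquad
\PP(E)\le\frac{\KL(\PP\|\PP')+\log2}{\log(1/\PP'(E))}.
\end{equation}
We also use three facts, valid for $k\ge3$; see~\cite{Led01} and~\cite[Chapter~5]{Mec19}.
\begin{itemize}
\item[(F1)] A $1$--Lipschitz function on the unit sphere of $\R^k$ has variance at most $1/(k-1)$.
\item[(F2)] A function on $SO(k)$ that is $1$--Lipschitz for $\|\cdot\|_F$ exceeds its mean by $t$ with probability at most $e^{-ckt^2}$.
\item[(F3)] A smooth function $F$ on $SO(k)$ satisfies $\operatorname{Var}F\le C\,\E\|\nabla F\|_F^2$.
\end{itemize}

\subsection{Geometry of Reflections}

The offsets satisfy $\sum_i\bv_i=0$ and $\sum_i\bv_i\bv_i^\top=\frac Nn\delta^2I$. Reflecting vertex $i$ replaces it by
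\[
\bx_i'=2\bp-\bx_i=\bc-(1+2/n)\bv_i,
\]
where $\bp=\bc-\bv_i/n$ is the centroid of the other vertices. The centroid of the simplex moves by $-2\bv_i/n$, and the orientation becomes $WR_i$. Shrinking does not change the orientation.

\begin{lemma}[Displacement due to $N$ Reflections]\label{lem:disp}
During any sequence of at most $N$ reflections from $\Theta$, the centroid stays within $15\delta/\sqrt n$ of $\bc$. After vertex $i$ has been reflected $k$ times, it is within $30k\delta/\sqrt n$ of $\bc+(-1)^k\bv_i$.
\end{lemma}

\begin{proof}
Take $\bc=0$, and let $\bp_l$ be the point through which the $l$th reflection is made. After $k$ reflections of vertex $i$, that vertex equals $(-1)^k\bv_i$ plus $k$ terms $\pm2\bp_l$, one for each of these reflections. For all signs, $\|\sum_i\pm\bv_i\|\le N\delta/\sqrt n$. Hence the centroid after $t$ reflections has norm at most $\delta/\sqrt n+\frac2N\sum_{l\le t}\|\bp_l\|$, and $\bp_{t+1}$ is within $\delta/n$ of it. By induction, both have norm at most $(2\delta/\sqrt n)(1+2/N)^t\le15\delta/\sqrt n$. Both claims follow.
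\end{proof}

\subsection{Roughness of a Simplex}

Given the noise level $s$, define
\[
\chi=\frac{\delta\|\nabla f(\bc)\|}{s},\qquad
\theta=\frac{L\delta^2}{s},\qquad
e_{\bc}(\bv)=\frac{f(\bc+\bv)-f(\bc)-\ip{\nabla f(\bc)}{\bv}}{s}.
\]
Thus $\chi$ and $\theta$ measure slope and curvature in units of the noise. Let $b$ be the mean of the $2N$ numbers $e_\bc(\pm\bv_i)$. The \emph{roughness} of the simplex is
\[
Q=Q(\bc,W)=\sum_{i,\pm}\bigl(e_\bc(\pm\bv_i)-b\bigr)^2 .
\]

\begin{lemma}[Bounds on the Roughness]\label{lem:Q}
We have $Q\le n\theta^2$. For fixed $\delta$ and $s$,
\[
\bigl|\sqrt{Q(\bc,W)}-\sqrt{Q(\bc',W')}\bigr|\le2\theta\|W-W'\|_F+4\theta\sqrt n\,\|\bc-\bc'\|/\delta .
\]
\end{lemma}

\begin{proof}
On the ball $\|\bv\|\le\delta$, the function $e_\bc$ is bounded by $\theta/2$ and is $(\theta/\delta)$--Lipschitz. In particular, $Q\le2N\theta^2/4\le n\theta^2$. The formula $s\,e_\bc(\bv)=\int_0^1\ip{\nabla f(\bc+t\bv)-\nabla f(\bc)}{\bv}\,dt$ gives $|e_\bc-e_{\bc'}|\le2\theta\|\bc-\bc'\|/\delta$ on this ball. Now $\sqrt Q$ is the norm of an orthogonal projection of the vector $(e_\bc(\pm\bv_i))\in\R^{2N}$, and $\sum_i\|(W-W')\bu_i\|^2=\frac Nn\|W-W'\|_F^2$. The second claim follows since $N\le2n$.
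\end{proof}

\section{The Algorithm}\label{sec:alg}

The basic unit is a \emph{cycle}, which takes $2N$ readings. The full method groups cycles into stages separated by shrinking steps. It is convenient to number the stages downwards.

\begin{algorithm}[ht]
\caption{A Cycle of Reflections}\label{alg:cycle}
\begin{algorithmic}[1]
\Require A regular simplex $\Theta$ and a replication number $m$.
\State Take and store a new reading at each vertex.
\For{$k=1,\dots,N$}
\State Reflect the vertex with the highest stored reading.
\State Replace its stored reading by a reading at its new position.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Regular Simplicial Search with Noisy Values}\label{alg:main}
\begin{algorithmic}[1]
\Require A regular simplex with centroid $\bc_0$ and radius $\delta_J$, and integers $m_j,T_j$ for $0\le j\le J$.
\For{$j=J,J-1,\dots,0$}
\State Perform $T_j$ consecutive cycles with replication number $m_j$.
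\State If $j>0$, shrink by the factor $\gamma=2^{-1/4}$ towards the vertex with the lowest reading.
\EndFor
\State Return the centroid.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The loop of Algorithm~\ref{alg:cycle} is the first rule of~\cite{Spe62}, which is Algorithm~1 in~\cite{CHW25}. Line~1 is a synchronous form of the second rule of~\cite{Spe62}, which repeats an observation after $n+1$ simplices. We omit the third rule, which forbids undoing the last reflection. Unlike Algorithm~2 of~\cite{CHW25}, the method has no acceptance test.
\end{remark}

\section{Complexity on Nonconvex Smooth Functions}\label{sec:nc}

We first study one cycle, started from a fixed simplex with centroid $\bc$ and parameters $\chi,\theta,b,Q$. The cycle is \emph{admissible} if
\begin{equation}\label{eq:adm}
\theta\le\bar\theta\qquad\text{and}\qquad D_m\le\theta/n,
\end{equation}
where $\bar\theta\le1/144$ is a sufficiently small absolute constant. By Pinsker's inequality we may then assume that $\PP(\xi<-37)\ge p:=\Phi(-37)/2$.

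Subtract $f(\bc)+sb$ from all readings of the cycle and divide by $s$. This does not affect ranks. With $\bg=\nabla f(\bc)$, a reading at $\bx$ becomes $F(\bx)+\xi$, where
\[
F=\ell+r,\qquad \ell(\bx)=\ip{\bg}{\bx-\bc}/s,\qquad r(\bx)=e_\bc(\bx-\bc)-b .
\]
By Lemma~\ref{lem:disp}, every vertex that the cycle can reach lies in the ball $\mathcal B$ of radius $16\delta$ about $\bc$. On $\mathcal B$, the function $r$ is $(16\theta/\delta)$--Lipschitz and $|r|\le129\theta$, which is at most $1$ in an admissible cycle.

\subsection{The Law of the Reflection Steps}

We divide the $N$ reflections into \emph{runs}. At the start of run $t$, let $Z_t$ be the highest stored reading and $I_t$ the vertex that holds it. This vertex is reflected. As long as its new reading exceeds $Z_t$, it is still the worst vertex and is reflected again, so it alternates between two positions. The run ends with the first new reading below $Z_t$, or when the cycle ends.

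Let $\nu_t$ be the number of reflections in run $t$. The net effect of the run is one reflection if $\nu_t$ is odd, and none otherwise. Let $\mathcal F_t$ be the $\sigma$--field generated by $(Z_u,I_u,\nu_u)_{u<t}$ and $Z_t$. It determines the current vertices $\bx_i$, their reflections $\bx_i'$, the current centroid $\bc^{(t)}$, and the number $k$ of reflections that remain.

\begin{lemma}[Exact Law of a Run]\label{lem:law}
Suppose that the noise is Gaussian and that run $t$ takes place. Put $q_i=1-\Phi(Z_t-F(\bx_i))$ and $q_i'=1-\Phi(Z_t-F(\bx_i'))$. Then
\[
\pi_i:=\PP(I_t=i\mid\mathcal F_t)=\frac{h(Z_t-F(\bx_i))}{\sum_lh(Z_t-F(\bx_l))},\qquad
\PP(\nu_t\text{ odd}\mid\mathcal F_t,I_t=i)=a_k(q_i,q_i'),
\]
where $a_1=1$ and $a_{k+1}(q,q')=1-q'a_k(q',q)$. The function $a_k(q,q')$ takes values in $[1-q',1]$, is nondecreasing in $q$, and is nonincreasing in $q'$.
\end{lemma}

\begin{proof}
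Put $Z_0=\infty$. We claim that, given $(Z_u,I_u,\nu_u)_{u<t}$, the stored readings are independent, and the $i$th is distributed as $F(\bx_i)+\xi$ conditioned to lie below $Z_{t-1}$. This holds for $t=1$. Suppose that it holds for $t$. Given also $(Z_t,I_t)$, the other readings are independent and conditioned to lie below $Z_t$. The new readings of run $t$ are independent of them. If run $t+1$ takes place, then given $\nu_t$ the last new reading is conditioned only to lie below $Z_t$. This proves the claim.

The conditional density of $(Z_t,I_t)$ at $(z,i)$, for $z<Z_{t-1}$, is therefore
\[
h(z-F(\bx_i))\prod_l\frac{\Phi(z-F(\bx_l))}{\Phi(Z_{t-1}-F(\bx_l))},
\]
which gives $\pi_i$. With $k+1$ reflections left, a run stops after one reflection with probability $1-q'$. Otherwise it continues with the two positions exchanged. Hence $a_{k+1}(q,q')=1-q'+q'(1-a_k(q',q))$. The properties of $a_k$ follow by induction.
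\end{proof}

\begin{remark}
The proof applies to any positive noise density. If runs are never cut off, then as the level $z$ falls, vertex $i$ makes a net reflection at rate $h(z-F(\bx_i))(1-q_i')/(1-q_iq_i')$. For standard logistic noise, $h(z-F(\bx_i))=q_i$, and the ratio of this rate to that of the reverse move is $e^{F(\bx_i)-F(\bx_i')}$. At every level, the process is thus reversible with respect to the weight $\exp(-\sum_iF(\bx_i))$. Its energy is the total function value, which serves as the Lyapunov function in~\cite{CHW25}. We do not use this below.
\end{remark}

\subsection{Function Value Change due to a Cycle}

At the start of run $t$, put $y_i=\ell(\bx_i)-\ell(\bc^{(t)})$. Then $\sum_iy_i=0$, $\sum_iy_i^2=\frac Nn\chi^2$ and $|y_i|\le\chi$. Let $Y_t=y_{I_t}$ if $\nu_t$ is odd. Let $Y_t=0$ if $\nu_t$ is even or the run does not take place. The centroid $\bc^+$ at the end of the cycle satisfies
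\begin{equation}\label{eq:sumY}
\ell(\bc^+)=-\frac2n\sum_{t=1}^NY_t .
\end{equation}
Call run $t$ \emph{good} if it takes place and $Z_t\ge\ell(\bc^{(t)})-5$.

\begin{lemma}[Drift of a Run]\label{lem:run}
Suppose that the noise is Gaussian and $|r|\le\rho\le1$ on $\mathcal B$. Then
\[
\E[Y_t\mid\mathcal F_t]\ge\frac cNH(\chi)\,\mathbf 1\{\text{run $t$ is good}\}-C\rho .
\]
\end{lemma}

\begin{proof}
Put $z=Z_t-\ell(\bc^{(t)})$, $q(u)=1-\Phi(z-u)$ and $a_*=a_k(q(-\rho),q(\rho))$. Relative to $\ell(\bc^{(t)})$, the values $F(\bx_i)$ and $F(\bx_i')$ are within $\rho$ of $y_i$ and $-(1+2/n)y_i$, respectively. By monotonicity, $a_k(q_i,q_i')\ge a_*$ if $y_i\ge0$, and $a_k(q_i,q_i')\le a_*$ if $y_i\le-2\rho$. So $(a_k(q_i,q_i')-a_*)y_i\ge-2\rho$ for every $i$.

Let $\bar r$ be the mean of the $r(\bx_i)$, and let $\hat y_i=y_i+r(\bx_i)-\bar r$. Then $\sum_i\hat y_i=0$ and $|\hat y_i-y_i|\le2\rho$. Lemma~\ref{lem:law} gives
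\[
\E[Y_t\mid\mathcal F_t]\ge a_*\sum_i\pi_i\hat y_i-4\rho,\qquad \pi_i\propto h(z-\bar r-\hat y_i).
\]
The function $\psi(u)=-(\log h)'(u)=u+h(u)=\E[u-\xi\mid\xi<u]$ is positive. It is increasing, since $\psi'(u)=\operatorname{Var}(\xi\mid\xi<u)$. In particular $\pi_i$ increases with $\hat y_i$, so $\sum_i\pi_i\hat y_i\ge0$ by Chebyshev's association inequality. This settles the case of a run that is not good.

If $z\ge-5$, then $a_*\ge\Phi(-6)$. Let $w(u)=\exp\bigl(\psi(-7)\max\{-1,\min\{u,1\}\}\bigr)$. The ratio $h(z-\bar r-u)/w(u)$ is nondecreasing in $u$. The association inequality with weights $w(\hat y_i)$ gives
\[
\sum_i\pi_i\hat y_i\ge\frac{\sum_iw(\hat y_i)\hat y_i}{\sum_iw(\hat y_i)}
=\frac{\sum_i(w(\hat y_i)-1)\hat y_i}{\sum_iw(\hat y_i)}
\ge\frac cN\sum_iH(\hat y_i)\ge\frac cN\sum_iH(y_i)-C\rho .
\]
Finally, $H(y_i)\ge y_i^2/\max\{1,\chi\}$, so $\sum_iH(y_i)\ge H(\chi)$.
\end{proof}

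The next two lemmas do not need Gaussian noise. Let $\mathcal A$ be the event that the $2N$ noise terms of the cycle satisfy $\sum|\xi|\le4N$. Chebyshev's inequality gives $\PP(\mathcal A^c)\le1/(2N)$. The highest stored reading is at least the mean of the stored readings. Hence, at every moment of an admissible cycle,
\begin{equation}\label{eq:level}
\text{highest stored reading}\ \ge\ \ell(\text{current centroid})-5\qquad\text{on }\mathcal A .
\end{equation}

\begin{lemma}[Number of Good Runs]\label{lem:good}
In an admissible cycle, the expected number of good runs is at least $cN$.
\end{lemma}

\begin{proof}
At one of the two positions of vertex $I_t$ we have $F\le\ell(\bc^{(t)})+1$. In a good run, each reading at that position ends the run with conditional probability at least $p$. Given the past, a good run therefore has expected length at most $2/p$. On $\mathcal A$ all runs are good by~\eqref{eq:level}, and their lengths sum to $N$. Thus $\frac34N\le\frac2p\,\E[\#\text{ good runs}]$.
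\end{proof}

Let $\bx^{(1)},\dots,\bx^{(2N)}$ be the points at which the readings are taken.

\begin{lemma}[Second Moments]\label{lem:mom}
In an admissible cycle with $\chi\le1$,
\[
\E\sum_l\ell(\bx^{(l)})^2\le C\chi^2,\qquad
\E\sum_lr(\bx^{(l)})^2\le C(Q+\theta^2),\qquad
\E\sum_tY_t^2\le C\chi^2 .
\]
\end{lemma}

\begin{proof}
Let $k_i$ be the number of reflections of vertex $i$. On $\mathcal A$, by~\eqref{eq:level} and Lemma~\ref{lem:disp}, a vertex whose reading is below $-20$ is not reflected again. Since $F\le17$ on $\mathcal B$, each new reading is below $-20$ with conditional probability at least $p$. Hence $\PP(k_i>k,\,\mathcal A)\le(1-p)^k$, and $\E[(1+k_i)^3\mathbf 1_{\mathcal A}]\le C$.

Let $u$ be $(\Gamma/\delta)$--Lipschitz on $\mathcal B$, and let $\bv_i$ be the initial offsets. By Lemma~\ref{lem:disp}, the readings of vertex $i$ contribute at most
\[
2(1+k_i)\Bigl(\sum_\pm u(\bc\pm\bv_i)^2+(30k_i\Gamma)^2/n\Bigr)
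\]
to $\sum_lu(\bx^{(l)})^2$. On $\mathcal A^c$ we bound the whole sum by $4N\bigl(u(\bc+\bv_1)^2+(17\Gamma)^2\bigr)$. Therefore
\[
\E\sum_lu(\bx^{(l)})^2\le C\Bigl(\sum_{i,\pm}u(\bc\pm\bv_i)^2+\Gamma^2\Bigr).
\]
Taking $(u,\Gamma)=(\ell,\chi)$ and $(r,16\theta)$ gives the first two bounds. Different runs begin by discarding different readings, and $|\ell(\bc^{(t)})|\le15\chi/\sqrt n$. So $\sum_tY_t^2\le2\sum_l\ell(\bx^{(l)})^2+C\chi^2$, which gives the third.
\end{proof}

\begin{lemma}[Expected Decrease due to a Cycle]\label{lem:cycle}
There are absolute constants $0<c_1\le1\le C_1$ such that the following holds. If a cycle is admissible and either
\[
\text{\rm(i)}\ \ \chi\le1\ \text{ and }\ Q\le\theta,\qquad\text{or}\qquad\text{\rm(ii)}\ \ \theta\le\bar\theta/n,
\]
then
\begin{equation}\label{eq:cycle}
\E f(\bc^+)\le f(\bc)-\frac sn\bigl(c_1H(\chi)-C_1\theta\bigr).
\end{equation}
\end{lemma}

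\begin{proof}
Smoothness, \eqref{eq:sumY} and Lemma~\ref{lem:disp} give $f(\bc^+)-f(\bc)\le\frac sn(-2\sum_tY_t+113\theta)$. It suffices to show that $\E\sum_tY_t\ge cH(\chi)-C\theta$.

\emph{Case (i).} Let $\PP'$ be the law of the readings when $r$ is replaced by zero and the noise by Gaussian noise. By~\eqref{eq:kl}, \eqref{eq:adm} and Lemma~\ref{lem:mom},
\[
\KL(\PP\|\PP')=2ND_m+\tfrac12\E\sum_lr(\bx^{(l)})^2\le C\theta .
\]
Let $A_t=\E'[Y_t\mid\mathcal F_t]$, regarded as the explicit function of the history given by Lemma~\ref{lem:law}. Lemma~\ref{lem:run} with $\rho=0$ gives $A_t\ge(c\chi^2/N)\mathbf 1\{\text{run $t$ is good}\}$. By Lemma~\ref{lem:good}, $\E\sum_tA_t\ge c\chi^2$ under the true law.

For $u\le1/2$ we have $e^{-u-u^2}\le1-u$. Since $|Y_t|\le1$, for $0<\lambda\le1/2$ it follows that
\[
\E'\bigl[e^{\lambda A_t-\lambda Y_t-\lambda^2Y_t^2}\mid\mathcal F_t\bigr]\le e^{\lambda A_t}(1-\lambda A_t)\le1 .
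\]
Thus $X=\sum_t(\lambda A_t-\lambda Y_t-\lambda^2Y_t^2)$ satisfies $\E'e^X\le1$. By~\eqref{eq:dv} and Lemma~\ref{lem:mom},
\begin{equation}\label{eq:weak}
\E\sum_tY_t\ge\E\sum_tA_t-\lambda\,\E\sum_tY_t^2-\frac{\KL(\PP\|\PP')}{\lambda}\ge(c-C\lambda)\chi^2-\frac{C\theta}{\lambda}.
\end{equation}
Choose $\lambda$ to be a small absolute constant.

\emph{Case (ii).} Here $Q\le n\theta^2\le\theta$, so by case (i) we may assume $\chi>1$. For Gaussian noise, Lemma~\ref{lem:run} with $\rho=129\theta$ and Lemma~\ref{lem:good} give $\E\sum_tY_t\ge c\chi-CN\theta$. The true law of the readings is within total variation distance $\sqrt{ND_m}\le\sqrt{2\theta}$ of the Gaussian one, by Pinsker's inequality. Also $|\sum_tY_t|\le8\sqrt n\chi$, by~\eqref{eq:sumY} and Lemma~\ref{lem:disp}. Under the true law, therefore, $\E\sum_tY_t\ge c\chi-C\bar\theta-C\chi\sqrt{\bar\theta}$. This is at least $c\chi/2$ when $\bar\theta$ is small.
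\end{proof}

\begin{corollary}[Rate of Advance]\label{cor:advance}
Let $f$ be affine with gradient $\bg\ne0$, let the noise be Gaussian, and suppose that $\delta\|\bg\|\le\sigma/\sqrt m$. From every orientation, the expected advance of the centroid in the direction $-\bg$ during a cycle, divided by the number of evaluations, lies between $c$ and $C$ times
\[
\frac{\delta^2\|\bg\|}{n^2\sigma\sqrt m}.
\]
\end{corollary}

\begin{proof}
Here $\theta=D_m=0$, so~\eqref{eq:weak} gives $\E\sum_tY_t\ge c\chi^2$. For the upper bound, let $\PP'$ be the law with $F\equiv0$. Then $\E'[Y_t\mid\mathcal F_t]=0$, and $\KL(\PP\|\PP')\le C\chi^2$ by Lemma~\ref{lem:mom}. The variable $X=\sum_t(Y_t/2-Y_t^2/4)$ satisfies $\E'e^X\le1$, so~\eqref{eq:dv} gives $\E\sum_tY_t\le C\chi^2$. The advance is $\frac{2s}{n\|\bg\|}\sum_tY_t$, and the cycle uses $2Nm$ evaluations.
\end{proof}

\subsection{Worst--Case Complexity (I)}

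The constants $c_1$ and $C_1$ remain valid when $\bar\theta$ is decreased, so we may assume $2C_1\bar\theta\le c_1$.

\begin{theorem}[Complexity in the Nonconvex Case]\label{thm:nc}
Suppose that Assumptions~\ref{as:smooth} and~\ref{as:noise} hold. Put $s_*=c_1\varepsilon^2/(2C_1L)$, and let $\varepsilon$ be so small that $\sigma^2/s_*^2\ge\max\{1,Bn^2/\bar\theta\}$. Repeat Algorithm~\ref{alg:cycle} from any orientation, with $m=\lceil\sigma^2/s_*^2\rceil$ and $\delta^2=\bar\theta s/(nL)$. Then the expected number of evaluations before a cycle starts at a centroid with $\|\nabla f(\bc)\|\le\varepsilon$ is at most
\[
C\,\frac{n^3\sigma^2L^3\Delta}{\varepsilon^6}.
\]
\end{theorem}

\begin{proof}
We have $\theta=\bar\theta/n$ and $s_*/\sqrt2\le s\le s_*$. All cycles are admissible by~\eqref{eq:clt}. If $\|\nabla f(\bc)\|>\varepsilon$, then $\chi^2=\theta\|\nabla f(\bc)\|^2/(Ls)\ge2C_1\theta/c_1$, and so $H(\chi)\ge\min\{\chi^2,1\}\ge2C_1\theta/c_1$. By Lemma~\ref{lem:cycle}(ii), such a cycle decreases $f$ by at least $C_1\theta s/n$ in conditional expectation. By optional stopping, the expected number of cycles is at most $n\Delta/(C_1\theta s)\le Cn^2\Delta/s$. Each cycle uses $2N\sigma^2/s^2$ evaluations.
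\end{proof}

\begin{remark}
The exponent of $\varepsilon$ is the one obtained for randomized gradient estimation under additive noise in~\cite{ACPT24}. The dimension factor there is $n^2$.
\end{remark}

\section{Complexity on Strongly Convex Smooth Functions}\label{sec:sc}

\begin{assumption}\label{as:sc}
In addition, $f$ is $\mu$--strongly convex with minimizer $\bx^\star$. We put $\kappa=L/\mu$.
\end{assumption}

\subsection{Choice of Parameters}

Fix an accuracy $\varepsilon>0$ and a failure probability $\alpha\in(0,1)$. We consider three settings, each with its own factor $\omega$:
\begin{itemize}
\item[(a)] Algorithm~\ref{alg:main} from any initial orientation, with $\omega=n$;
\item[(b)] Algorithm~\ref{alg:main} from any initial orientation, with $\omega=\log(en)$;
\item[(c)] Algorithm~\ref{alg:main} with $\omega=1$, where at the start of each stage the simplex is given an independent uniformly random orientation about its centroid.
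\end{itemize}
Let $c_*\le\bar\theta$ be a sufficiently small absolute constant. Put
\[
K=\Bigl\lceil\log_2\frac{\kappa\sigma}{c_*\alpha\varepsilon}\Bigr\rceil,\qquad J=\lfloor3K/4\rfloor,
\]
and, for $0\le j\le J$,
\begin{equation}\label{eq:param}
m_j=4^{K-j},\qquad s_j=\sigma2^{j-K},\qquad \theta_j=\frac{c_*\alpha}{\kappa\omega}\,2^{-j/2},\qquad \delta_j^2=\frac{\theta_js_j}{L}.
\end{equation}
Then $\delta_{j-1}=\gamma\delta_j$, as the algorithm requires. Let $T_j=\lceil2n\kappa/(c_1\theta_j)\rceil$ for $j<J$, and let $T_J=J\lceil2n\kappa/(c_1\theta_J)\rceil$. We require $\varepsilon$ to be so small that
\begin{equation}\label{eq:small}
2^{K/8}\ge\max\{2,\ 4\Delta/\sigma,\ Bn/\theta_0\},\qquad\text{and in setting (b) also}\qquad2^{K/8}\ge2n^9 .
\end{equation}
This holds once $\sigma/\varepsilon$ exceeds a fixed polynomial in $n$, $\kappa$, $1/\alpha$, $B$ and $\Delta/\sigma$. For Gaussian noise in settings (a) and (c), the condition does not involve $n$.

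Since $m_j\theta_j\ge\theta_02^{K/8}\ge Bn$, all cycles are admissible. Since $3J/2-K\ge K/8-2$, we also have $\Delta/s_J\le2^{J/2}$.

\subsection{Progress before the First Bad Cycle}

For a cycle of stage $j$ that starts at $\bc$, put $G=(f(\bc)-f^\star)/s_j$. Smoothness and strong convexity give
\begin{equation}\label{eq:chiG}
2\theta_jG/\kappa\le\chi^2\le2\theta_jG .
\end{equation}
Call the cycle \emph{far} if $G>1/(2\theta_j)$. Call it \emph{rough} if it is not far and $Q>\theta_j$. Call it \emph{bad} in either case. These properties are determined at the start of the cycle. Let $\zeta$ be the first bad cycle, with $\zeta=\infty$ if there is none. Lemma~\ref{lem:cycle}(i) applies to every cycle before $\zeta$.

As a reference, define a \emph{blind} cycle to be one in which $F$ is replaced by zero and the noise by Gaussian noise. The \emph{information} of a cycle is the divergence of the true law of its readings from the blind law, given the past.

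Put $\Lambda_j=\kappa$ for $j<J$ and $\Lambda_J=\kappa2^{J/2}$. Then
\begin{equation}\label{eq:sum}
\sum_j\Lambda_j2^{-j/2}\le C\kappa,\qquad\sum_j\Lambda_j\theta_j\le Cc_*\alpha/\omega,\qquad T_j\theta_j\le Cn\Lambda_j .
\end{equation}

\begin{lemma}[Progress in a Stage]\label{lem:stage}
Let $\widetilde G=G$ if no earlier cycle was bad, and $\widetilde G=0$ otherwise. Define $\widetilde G$ in the same way at the end of each stage.
\begin{itemize}
\item[\rm(i)] The sum of $\E\widetilde G$ over the cycles of stage $j$ is at most $Cn\kappa\Lambda_j/\theta_j$. At the end of each stage, $\E\widetilde G\le C\kappa$.
\item[\rm(ii)] The probability that $\zeta$ is a far cycle of stage $j$ is at most $C\Lambda_j\theta_j$.
\item[\rm(iii)] The expected total information of the cycles of stage $j$ that precede $\zeta$ is at most $Cn\Lambda_j$.
\end{itemize}
\end{lemma}

\begin{proof}
For a cycle of stage $j$ before $\zeta$, \eqref{eq:cycle} and~\eqref{eq:chiG} give
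\begin{equation}\label{eq:rec}
\E[G^+\mid\text{past}]\le G-\frac{c_1\chi^2-C_1\theta_j}{n}\le\Bigl(1-\frac{2c_1\theta_j}{n\kappa}\Bigr)G+\frac{C_1\theta_j}{n}.
\end{equation}
Let $g_j$ be the value of $\E\widetilde G$ at the start of stage $j$. After $t$ cycles of that stage,
\begin{equation}\label{eq:decay}
\E\widetilde G\le g_j\exp\Bigl(-\frac{2c_1\theta_jt}{n\kappa}\Bigr)+\frac{C_1\kappa}{2c_1}.
\end{equation}
For every vector $\bd$, smoothness gives
\begin{equation}\label{eq:shift}
f(\bc+\bd)-f^\star\le2(f(\bc)-f^\star)+L\|\bd\|^2 .
\end{equation}
Between stages the centroid moves by at most $\delta_j$ and the noise level is halved, so $G$ becomes at most $4G+2\theta_j$. Since $g_J\le2^{J/2}$, we get $g_{J-1}\le4e^{-4J}2^{J/2}+C\kappa\le C\kappa$. For $j<J$ we get $g_{j-1}\le4e^{-4}g_j+C\kappa$. Hence $g_j\le C\Lambda_j$ for all $j$, and (i) follows from~\eqref{eq:decay} and~\eqref{eq:sum}.

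Suppose that no earlier stage had a bad cycle. By~\eqref{eq:rec}, the value of $G+C_1\theta_j(T_j-t)/n$ after $t$ cycles of stage $j$, stopped at $\zeta$, is a nonnegative supermartingale. The maximal inequality bounds the probability in (ii) by $2\theta_j(g_j+C_1\theta_jT_j/n)\le C\Lambda_j\theta_j$.

By~\eqref{eq:kl} and Lemma~\ref{lem:mom}, a cycle before $\zeta$ has information
\[
2ND_{m_j}+\tfrac12\E\sum_lF(\bx^{(l)})^2\le C(\chi^2+\theta_j).
\]
Summing the first inequality in~\eqref{eq:rec} over these cycles gives $c_1\E\sum\chi^2\le ng_j+C_1\theta_jT_j$. Together with~\eqref{eq:sum}, this proves (iii).
\end{proof}

\subsection{Rough Cycles Are Unlikely}

\begin{lemma}[Roughness of a Random Orientation]\label{lem:conc}
Fix a simplex with $0<\theta\le\bar\theta$ and a unit vector $\mathbf a$. Let $U$ be uniform among the rotations that fix $\mathbf a$. Then
\[
\PP\bigl(Q(\bc,UW)>\theta/4\bigr)\le e^{-cn/\theta}.
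\]
In particular, $\Haar\{W:Q(\bc,W)>\theta/4\}\le e^{-cn/\theta}$ for every $\bc$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:Q} the event is empty unless $n>1/(4\theta)\ge36$. Let $\mathcal S$ be the sphere of radius $\delta$ in $\mathbf a^\perp$, and let $\bw_i$ be a point of $\mathcal S$ nearest to $\bv_i$. Then $\|\bv_i-\bw_i\|^2\le2\ip{\bv_i}{\mathbf a}^2$, so $\sum_i\|\bv_i-\bw_i\|^2\le4\delta^2$.

Each point $\pm U\bw_i$ is uniform on $\mathcal S$. Let $b'$ be the mean of $e_\bc$ over $\mathcal S$. By (F1), the variance of $e_\bc$ over $\mathcal S$ is at most $\theta^2/(n-2)$. Replacing $b$ by $b'$ can only increase the sum that defines $Q$. Therefore
\[
\E Q\le2\sum_{i,\pm}\Bigl(\E\bigl(e_\bc(\pm U\bw_i)-b'\bigr)^2+\frac{\theta^2}{\delta^2}\|\bv_i-\bw_i\|^2\Bigr)\le C\theta^2 .
\]
So $\E\sqrt Q\le\sqrt\theta/4$ when $\bar\theta$ is small. By Lemma~\ref{lem:Q}, $\sqrt Q$ is $2\theta$--Lipschitz in $U$. Apply (F2) on $SO(n-1)$ with deviation $\sqrt\theta/4$. The last claim follows by averaging over $W$.
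\end{proof}

For $\mathcal W\subset O(n)$, let $\mathcal W^+$ be the set of orthogonal matrices within Frobenius distance $1$ of some element of $\mathcal W$. The next lemma is proved in the appendix.

\begin{lemma}[Mixing of the Orientation]\label{lem:mix}
There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$, $k\ge n^{25}$ and $W_0\in O(n)$. Let $W_k=W_0R_{i_1}\cdots R_{i_k}$, where the indices are independent and uniform on $\{1,\dots,N\}$. Then every open set $\mathcal W\subset O(n)$ satisfies
\[
\PP(W_k\in\mathcal W)\le6\sqrt{\Haar(\mathcal W^+)} .
\]
\end{lemma}

\begin{lemma}[Probability of a Rough Cycle]\label{lem:rough}
In each of the three settings, the probability that $\zeta$ is a rough cycle of stage $j$ is at most $C\omega\Lambda_j\theta_j$.
\end{lemma}

\begin{proof}
If $n\theta_j\le1$, then $Q\le\theta_j$ by Lemma~\ref{lem:Q} and the probability is zero. This covers setting (a). From now on let $n\theta_j>1$. By~\eqref{eq:param},
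\[
n>1/c_*,\qquad\kappa<n,\qquad j<2\log_2n,\qquad T_j\le Cn^4 .
\]
In particular, $n$ is as large as we wish.

Fix a stage $j'\ge j$, to be chosen below. Let $\PP^0$ be the law in which all cycles from the start of stage $j'$ on are blind. Let $\PP^1$ be the law in which those cycles are true before $\zeta$ and blind from $\zeta$ on. Earlier stages follow the true law in both cases. The event $E$ that $\zeta$ is a rough cycle of stage $j$ is determined at the start of cycle $\zeta$, so $\PP(E)=\PP^1(E)$. Consider both laws up to the end of stage $j$. By the chain rule and Lemma~\ref{lem:stage}(iii),
\[
\KL(\PP^1\|\PP^0)\le Cn\sum_{l=j}^{j'}\Lambda_l .
\]
By~\eqref{eq:dv}, it suffices to choose $j'$ so that
\begin{equation}\label{eq:goal}
\sum_{l=j}^{j'}\Lambda_l\le C\omega\Lambda_j\qquad\text{and}\qquad\PP^0(E)\le e^{-cn/\theta_j}.
\end{equation}

\emph{Setting (c).} Take $j'=j$. Let $\bc$ and $W$ be the centroid and the uniform orientation at the start of the stage. In blind cycles, the labels of the reflected vertices depend only on the noise. A given cycle of the stage therefore starts with centroid $\bc+W\bd$ and orientation $WW'$, where $(\bc,\bd,W')$ is independent of $W$. Condition on this triple.

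Let $V$ be an independent uniform rotation fixing $\bd$, or fixing any unit vector if $\bd=0$. Replacing $W$ by $WV$ does not change its law. Given $W$, the centroid is now fixed and the orientation is $(WVW^\top)WW'$. Lemma~\ref{lem:conc} applies with $U=WVW^\top$. A union bound over the cycles gives $\PP^0(E)\le Cn^4e^{-cn/\theta_j}$, and hence~\eqref{eq:goal}.

\emph{Setting (b).} Take $j'=\lceil50\log_2n\rceil$. Then $j<j'<J$ by~\eqref{eq:small}, which gives the first part of~\eqref{eq:goal}. Moreover $T_{j'}\ge n2^{j'/2}\ge n^{26}$.

By strong convexity, a cycle of stage $j$ that is not far has its centroid within $\sqrt\kappa\,\delta_j/\theta_j\le n^{3/2}\delta_j$ of $\bx^\star$. Define the deterministic open set
\[
\mathcal W=\bigl\{W:\ Q(\bc,W)>\theta_j\text{ for some $\bc$ with }\|\bc-\bx^\star\|\le n^{3/2}\delta_j\bigr\}.
\]
On $E$, some cycle of stage $j$ starts with its orientation in $\mathcal W$. The ball in this definition has a $(\delta_j/\sqrt n)$--net of at most $(3n^2)^n$ points. If $W\in\mathcal W^+$, then by Lemma~\ref{lem:Q} some net point $\bc'$ satisfies $\sqrt{Q(\bc',W)}>\sqrt{\theta_j}-6\theta_j\ge\sqrt{\theta_j}/2$. Since $\theta_j\le c_*/\log(en)$, Lemma~\ref{lem:conc} gives
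\begin{equation}\label{eq:haar}
\Haar(\mathcal W^+)\le(3n^2)^ne^{-cn/\theta_j}\le e^{-cn/(2\theta_j)} .
\end{equation}

In a blind cycle, Lemma~\ref{lem:law} and its proof show that $I_t$ is uniform given $\mathcal F_t$, and that the conditional law of $(\nu_t,Z_{t+1})$ does not involve the labels. The labels of the runs are therefore independent and uniform, and independent of the lengths. So, given the lengths, the orientation performs the walk of Lemma~\ref{lem:mix}, with one step for each odd run.

The first run of a blind cycle has length one with probability $N/(N+1)\ge1/2$, independently across cycles. By Hoeffding's inequality, stage $j'$ contains at least $n^{25}$ odd runs, except with probability $e^{-n^{26}/8}$. Condition on the orientation at the start of stage $j'$, and apply Lemma~\ref{lem:mix} at the start of each cycle of stage $j$. We obtain
\[
\PP^0(E)\le e^{-n^{26}/8}+6T_j\sqrt{\Haar(\mathcal W^+)} .
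\]
By~\eqref{eq:haar}, $T_j\le Cn^4$ and $n/\theta_j<n^2$, this gives the second part of~\eqref{eq:goal}.
\end{proof}

\subsection{Worst--Case Complexity (II)}

\begin{theorem}[Complexity in the Strongly Convex Case]\label{thm:sc}
Suppose that Assumptions~\ref{as:smooth}--\ref{as:sc} hold and that $\varepsilon$ satisfies~\eqref{eq:small}. In each of the settings {\rm(a)}, {\rm(b)} and {\rm(c)}, Algorithm~\ref{alg:main} with the parameters above uses
\begin{equation}\label{eq:main}
M\le C\,\frac{\kappa^4}{\alpha^3}\cdot\frac{\omega\,n^2\sigma^2}{\varepsilon^2}
\end{equation}
evaluations, where $\omega$ is $n$, $\log(en)$ and $1$, respectively. With probability at least $1-\alpha$, the returned point $\bc$ satisfies $f(\bc)-f^\star\le\varepsilon$, and the average of $f-f^\star$ over all $M$ evaluations is at most $\varepsilon$.
\end{theorem}

\begin{proof}
The number of evaluations is
\[
M=\sum_j2Nm_jT_j\le C\frac{n^2\kappa4^K}{\theta_0}\sum_{j\ge0}(j+1)2^{-3j/2},
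\]
which gives~\eqref{eq:main} once $c_*$ is fixed.

In the rest of the proof, $C$ does not depend on $c_*$. By Lemma~\ref{lem:stage}(ii), Lemma~\ref{lem:rough} and~\eqref{eq:sum},
\[
\PP(\zeta<\infty)\le C\omega\sum_j\Lambda_j\theta_j\le Cc_*\alpha .
\]
By Lemma~\ref{lem:stage}(i), the returned point satisfies $\E[(f(\bc)-f^\star)\mathbf 1\{\zeta=\infty\}]\le C\kappa s_0$.

By~\eqref{eq:shift}, each point evaluated in a cycle of stage $j$ has gap at most $s_j(2G+256\theta_j)$. Let $\bar d$ be the average gap over all evaluations. Since $M\ge2Nm_0n\kappa/\theta_0$, Lemma~\ref{lem:stage}(i) gives
\[
\E[\bar d\,\mathbf 1\{\zeta=\infty\}]\le\frac CM\sum_j2Nm_js_j\frac{n\kappa\Lambda_j}{\theta_j}\le Cs_0\sum_j\Lambda_j2^{-j/2}\le C\kappa s_0 .
\]
We have $\kappa s_0\le c_*\alpha\varepsilon$ by the choice of $K$. By Markov's inequality, the total failure probability is at most $Cc_*\alpha$. This is at most $\alpha$ for small $c_*$.
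\end{proof}

\begin{remark}
For fixed $\kappa$ and $\alpha$, on the event in Theorem~\ref{thm:sc} the cumulative gap of all evaluations is at most $M\varepsilon=\mathcal{O}(n\sigma\sqrt{\omega M})$. This is the relevant loss when every experiment is also a production run, as in the application that motivated~\cite{Spe62}.
\end{remark}

\subsection{Comparison with the Lower Bound}

The lower bound is due to Shamir~\cite{Sha13}, who states it in expectation. To allow a direct comparison, we adapt his argument to a fixed confidence level.

\begin{theorem}[Lower Bound, after~\cite{Sha13}]\label{thm:lb}
Let the noise be Gaussian. For every possibly randomized algorithm that uses $M\le(n\sigma/(160\varepsilon))^2$ evaluations, there is a $1$--strongly convex and $3$--smooth $f$ with $f(0)-f^\star\le20\varepsilon$ on which the output has gap greater than $\varepsilon$ with probability at least $2/7$.
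\end{theorem}

\begin{proof}
Let $a^2=40\varepsilon/n$. For $\eta\in\{\pm1\}^n$, put $f_\eta(\bx)=\sum_i\bigl(x_i^2+\eta_ia^2\sin(x_i/a)\bigr)$. The Hessian has eigenvalues in $[1,3]$, and the gap at $0$ is at most $\|\nabla f_\eta(0)\|^2/2=20\varepsilon$. The $i$th term is nonnegative when $\eta_ix_i\ge0$, and is less than $-a^2/5$ at $x_i=-\eta_ia/2$. Call coordinate $i$ of the output wrong if $\eta_ix_i\ge0$. If at least $n/8$ coordinates are wrong, the gap exceeds $\varepsilon$.

Changing one sign changes $f_\eta$ by at most $2a^2$. The two laws of the observations then have divergence at most $2Ma^4/\sigma^2\le1/8$, and hence total variation distance at most $1/4$. For uniform $\eta$, each coordinate is thus wrong with probability at least $3/8$. So at least $n/8$ coordinates are wrong with probability at least $(3/8-1/8)/(7/8)=2/7$.
\end{proof}

Take $\kappa=3$ and $\alpha=1/4$ in Theorem~\ref{thm:sc}. For Gaussian noise and small $\varepsilon$, setting (c) is then optimal among all algorithms up to an absolute constant. The deterministic method of setting (b) is optimal up to a factor $C\log(en)$.

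\section{Conclusion}\label{sec:concl}

We analyzed the rule that reflects the worst vertex of a regular simplex under additive noise, combined with periodic remeasurement and a preset schedule. On smooth strongly convex functions with a fixed condition number, at a fixed confidence level and for small $\varepsilon$, its evaluation complexity is within a factor $\log n$ of the best possible. The method needs no random directions for this, because the noise randomizes the orientation of the simplex.

Several questions remain. Our absolute constants are large, and the threshold on $\varepsilon$ in setting (b) involves a high power of $n$, which comes from a crude mixing estimate. We do not know whether the factor $\log n$ is needed without rotations, or whether $n^3$ can be lowered to $n^2$ in the nonconvex case. It would also be useful to have an adaptive schedule, and to cover the third rule of~\cite{Spe62}, for which Lemma~\ref{lem:law} no longer applies.

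\appendix
\section*{Appendix: Proof of the Mixing Estimate}

We prove Lemma~\ref{lem:mix}. Throughout, $n$ is large, and $\|\cdot\|_2$ is the norm of $L^2(O(n),\Haar)$.

\subsection*{A.1. A Short Word Giving a Small Rotation}

Since $\ip{\bu_i}{\bu_l}=-1/n$ for $i\ne l$, the matrix $(R_iR_l)^2$ rotates the plane of $\bu_i$ and $\bu_l$ by the angle $\phi=4\arcsin(1/n)$. Put
\[
S=(R_1R_2)^2,\qquad S_1=(R_2R_3)^2,\qquad S_{k+1}=SS_kS^{-1}S_k^{-1}.
\]
These matrices are rotations of the three--dimensional span of $\bu_1,\bu_2,\bu_3$, and they fix its orthogonal complement. Let $\mathbf a$ and $\mathbf a_k$ be the rotation vectors of $S$ and $S_k$ in this span. The vectors $\mathbf a$ and $\mathbf a_1$ have length $\phi$, and the angle between them tends to $\pi/2$ as $n\to\infty$. The Taylor expansion of a group commutator gives
\[
\mathbf a_{k+1}=\mathbf a\times\mathbf a_k+\mathcal{O}\bigl(\|\mathbf a\|\|\mathbf a_k\|(\|\mathbf a\|+\|\mathbf a_k\|)\bigr).
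\]
By induction, for each fixed $k$ we have $\|\mathbf a_k\|=(1+o(1))\phi^k$, and the angle between $\mathbf a_k$ and $\mathbf a$ tends to $\pi/2$. Hence
\[
S_8=e^{\tau X},\qquad cn^{-8}\le\tau\le Cn^{-8},
\]
where $X$ is skew--symmetric of rank two and its nonzero singular values equal $1$. Moreover, $S_8$ is a product of at most $C$ factors of the form $R_iR_l$.

Each permutation of $\bu_1,\dots,\bu_N$ extends to an orthogonal matrix $\Pi$. Put $X_\Pi=\Pi X\Pi^\top$. Then $e^{\tau X_\Pi}$ is the same word in the permuted generators. The action on skew--symmetric matrices is the second exterior power of the standard representation of the symmetric group, which is irreducible~\cite[Proposition~3.12]{FH91}. By Schur's lemma, the matrices $X_\Pi$ form a tight frame for this space, whose dimension is less than $n^2$. For a smooth function $F$ on $O(n)$, write $\partial_\Pi F(W)=\frac{d}{dt}F(We^{tX_\Pi})|_{t=0}$. It follows that
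\begin{equation}\label{eq:frame}
\int\|\nabla F\|_F^2\,d\Haar\le n^2\max_\Pi\|\partial_\Pi F\|_2^2 .
\end{equation}

\subsection*{A.2. Smoothing the Walk}

Let $\beta=n^3$. Let $U\in O(n)$ be independent of the walk, with density $u$ proportional to $e^{\beta\tr U}$. Then $u\le e^{2\beta n}$.

The group $O(n)$ has a $\frac12$--net of at most $(1+4\sqrt n)^{n^2}$ points, so a Frobenius ball of radius $\frac12$ has measure at least $(1+4\sqrt n)^{-n^2}$. Since $\tr U=n-\frac12\|U-I\|_F^2$,
\begin{equation}\label{eq:near}
\PP(\|U-I\|_F>1)\le e^{-\beta/2+\beta/8}(1+4\sqrt n)^{n^2}\le\tfrac12 .
\end{equation}
Let $F_k(W)=\E\,u(WW_k^\top)$ be the density of $UW_k$. The first and second derivatives of $t\mapsto\tr(We^{tX_\Pi}W_k^\top)$ are at most $2$ in absolute value. Hence, for all $k$,
\begin{equation}\label{eq:second}
|\partial_\Pi^2F_k|\le(4\beta^2+2\beta)F_k\le6\beta^2F_k .
\end{equation}

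\subsection*{A.3. Decay of the Density}

We have $F_{k+1}(W)=\frac1N\sum_iF_k(WR_i)$. By invariance of the Haar measure,
\[
\mathcal E_k:=\|F_k\|_2^2-\|F_{k+1}\|_2^2=\frac1{2N^2}\sum_{i,l}\|F_k(\cdot\,R_iR_l)-F_k\|_2^2 .
\]
The triangle inequality along the word for $e^{\tau X_\Pi}$ gives $\|F_k(\cdot\,e^{\tau X_\Pi})-F_k\|_2\le Cn\sqrt{\mathcal E_k}$. By Taylor's formula with integral remainder and~\eqref{eq:second},
\[
\|\partial_\Pi F_k\|_2\le\frac{Cn\sqrt{\mathcal E_k}}{\tau}+3\beta^2\tau\|F_k\|_2\le Cn^9\sqrt{\mathcal E_k}+Cn^{-2}\|F_k\|_2 .
\]
The means of $F_k$ on the two components of $O(n)$ are nonnegative and average to $1$, so their squares average to at most $2$. Applying (F3) on each component, and then~\eqref{eq:frame}, we obtain
\[
\|F_k\|_2^2-2\le Cn^{20}\mathcal E_k+Cn^{-2}\|F_k\|_2^2 .
\]
As long as $\|F_k\|_2^2\ge8$, this gives $\mathcal E_k\ge cn^{-20}\|F_k\|_2^2$. The norms $\|F_k\|_2$ are nonincreasing, and $\|F_0\|_2^2\le e^{2n^4}$. Therefore $\|F_k\|_2^2\le8$ for all $k\ge n^{25}$.

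If $W_k\in\mathcal W$ and $\|U-I\|_F\le1$, then $UW_k\in\mathcal W^+$. By independence, \eqref{eq:near} and the Cauchy--Schwarz inequality,
\[
\tfrac12\PP(W_k\in\mathcal W)\le\int_{\mathcal W^+}F_k\,d\Haar\le\sqrt{8\,\Haar(\mathcal W^+)} .
\]
This proves Lemma~\ref{lem:mix}.\qed

\begin{thebibliography}{99}\small

\bibitem{APT20} A.~Akhavan, M.~Pontil and A.~B. Tsybakov. Exploiting higher order smoothness in derivative-free optimization and continuous bandits. In \emph{NeurIPS}, 2020.

\bibitem{ACPT24} A.~Akhavan, E.~Chzhen, M.~Pontil and A.~B. Tsybakov. Gradient-free optimization of highly smooth functions: improved analysis and a new algorithm. \emph{J. Mach. Learn. Res.} 25, 2024. arXiv:2306.02159.

\bibitem{Sha13} O.~Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. In \emph{COLT}, 2013. arXiv:1209.2388.

\bibitem{Spe62} W.~Spendley, G.~R. Hext and F.~R. Himsworth. Sequential application of simplex designs in optimisation and evolutionary operation. \emph{Technometrics} 4:441--461, 1962.

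\bibitem{Cao23} L.~Cao, Z.~Wen and Y.~Yuan. The error in multivariate linear extrapolation with applications to derivative-free optimization. arXiv:2307.00358, 2023.

\bibitem{CHW25} L.~Cao, W.~Hu and J.~Wang. Complexity analysis of the regular simplicial search method with reflection and shrinking steps for derivative-free optimization. arXiv:2508.16561, 2025.

\bibitem{BI96} R.~R. Barton and J.~S. Ivey. Nelder--Mead simplex modifications for simulation optimization. \emph{Management Sci.} 42:954--973, 1996.

\bibitem{AF01} E.~J. Anderson and M.~C. Ferris. A direct search algorithm for optimization with noisy function evaluations. \emph{SIAM J. Optim.} 11:837--857, 2001.

\bibitem{Cha12} K.-H. Chang. Stochastic Nelder--Mead simplex method: a new globally convergent direct search method for simulation optimization. \emph{European J. Oper. Res.} 220:684--694, 2012.

\bibitem{Dza22} K.~J. Dzahini. Expected complexity analysis of stochastic direct-search. \emph{Comput. Optim. Appl.} 81:179--200, 2022.

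\bibitem{DRRZ} K.~J. Dzahini, F.~Rinaldi, C.~W. Royer and D.~Zeffiro. Direct-search methods in the year 2025: theoretical guarantees and algorithmic paradigms. arXiv:2403.05322.

\bibitem{ACG} J.~Achddou, O.~Capp\'e and A.~Garivier. Stochastic direct search methods for blind resource allocation. arXiv:2210.05222.

\bibitem{JNR12} K.~Jamieson, R.~Nowak and B.~Recht. Query complexity of derivative-free optimization. In \emph{NIPS}, 2012.

\bibitem{Kum17} W.~Kumagai. Regret analysis for continuous dueling bandit. In \emph{NIPS}, 2017.

\bibitem{Ski06} J.~Skilling. Nested sampling for general Bayesian computation. \emph{Bayesian Anal.} 1:833--859, 2006.

\bibitem{DN06} C.~M. Dawson and M.~A. Nielsen. The Solovay--Kitaev algorithm. \emph{Quantum Inf. Comput.} 6:81--95, 2006.

\bibitem{DSC93} P.~Diaconis and L.~Saloff-Coste. Comparison techniques for random walk on finite groups. \emph{Ann. Probab.} 21:2131--2156, 1993.

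\bibitem{Var13} P.~P. Varj\'u. Random walks in compact groups. \emph{Doc. Math.} 18:1137--1175, 2013.

\bibitem{BCG13} S.~G. Bobkov, G.~P. Chistyakov and F.~G\"otze. Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem. \emph{Ann. Probab.} 41:2479--2512, 2013.

\bibitem{Led01} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem{Mec19} E.~S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.

\bibitem{FH91} W.~Fulton and J.~Harris. \emph{Representation Theory: A First Course}. Springer, 1991.

\end{thebibliography}

\end{document}
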